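# The handicap of a complementarity problem over a symmetric cone and the complexity of a smoothing Levenberg-Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cartesian $P_*(\kappa)$-property, under which complementarity problems over symmetric cones are known to admit polynomial iteration bounds, reduces to monotonicity on an irreducible cone. We define a handicap $\kappa$ that is the classical one on the orthant and is finite for an open set of nonmonotone linear maps on a single semidefinite block. For a linear map, $1+2\kappa$ is both the nonconvexity ratio of the complementarity gap and the best gradient-domination constant of a scaled smoothing merit function. We give a smoothing Levenberg-Marquardt method that does not need to know $\kappa$. For every solvable, continuously differentiable problem of finite handicap, its iterates are bounded and accumulate only at solutions. For affine problems over a cone of rank $r$, it reaches accuracy $\delta$ in $O((1+\kappa)\sqrt r\log(1/\delta))$ iterations from a centered feasible point, and in $O((1+\kappa)^2r\log(1/\delta))$ iterations from a sufficiently large infeasible one. Finite handicap is also necessary for the method to have a linear rate that is uniform in the constant term. For affine problems it implies the local error bound at strictly complementary solutions. Finally, Väliaho's theorem that sufficient matrices have finite handicap fails over symmetric cones.

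*Keywords:* complementarity problem; symmetric cone; Levenberg-Marquardt method; handicap; polynomial complexity; local error bound

*MSC 2020:* 90C33, 65K05, 90C51

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra of rank $r$, let $\mathcal K$ be its cone of squares, and let $F\colon\mathcal V\to\mathcal V$ be continuously differentiable. The symmetric cone complementarity problem (SCCP) asks for a point $x$ with

$$x\in\mathcal K,\quad F(x)\in\mathcal K,\quad\langle x,F(x)\rangle=0.\tag{1.1}$$

Smoothing methods use the CHKS function

$$\varphi(\varepsilon,x,y)=x+y-\sqrt{(x-y)^2+2\varepsilon e}$$

to rewrite (1.1) as

$$H(z)=\big(\varepsilon,\ y-F(x),\ \varphi(\varepsilon,x,y)\big)=0,\qquad z=(\varepsilon,x,y).\tag{1.2}$$

Liu and Liu [10] applied the Levenberg-Marquardt (LM) method to (1.2). Its step exists whether or not $F$ is monotone. They state that $\liminf\|H'(z^k)^\top H(z^k)\|=0$ if $H'$ is Lipschitz continuous for $\varepsilon\ge0$. Following Yamashita and Fukushima [20], they also derive a fast local rate from a local error bound.

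The global Lipschitz hypothesis cannot hold, because $\partial\varphi/\partial\varepsilon$ is unbounded at $x=y$ as $\varepsilon\downarrow0$. Apart from that, the approach raises three questions. For which nonmonotone problems does a small gradient force a small residual? How many iterations do these problems need? When is the error bound valid?

On the orthant, the standard class for such questions is the class $P_*(\kappa)$ of Kojima, Megiddo, Noma and Yoshise [9]. It consists of the matrices $M$ with

$$\langle u,Mu\rangle+4\kappa\sum_i\max\{0,u_i(Mu)_i\}\ge0\quad\forall\,u.\tag{1.3}$$

The least such $\kappa\ge 0$ is the *handicap* of $M$. Väliaho proved that it is finite exactly for the sufficient matrices of [2], and that $M$ and $M^\top$ have the same handicap [16], [17]. Ma, Végh and Vladu [13] have recently refined the analysis of Newton steps on this class.

Over symmetric cones, the coordinate products in (1.3) have been replaced by the inner products of the irreducible blocks. This gives the Cartesian $P_*(\kappa)$-property, for which polynomial interior point methods are known [12], [18]. Smoothing Newton methods have been studied under the Cartesian $P_0$-property and under uniform nonsingularity [1], [11]. On an irreducible cone, however, both Cartesian properties of a linear map just say that it is monotone. The polynomial bounds for smoothing-based methods in [19] and [3] also concern monotone problems.

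We replace the sum in (1.3) by

$$\gamma(u,v)=\inf\{\langle x,y\rangle+\langle x',y'\rangle:\ x,x',y,y'\in\mathcal K,\ x-x'=u,\ y-y'=v\},\tag{1.4}$$

evaluated at $v=Mu$. The resulting handicap has the following properties.

1. For a linear map, it determines exactly the nonconvexity of the gap, the size of the scaled Newton directions and the gradient-domination constant of the scaled CHKS merit function. It is invariant under transposition (Theorem 3.3).
2. If it is finite and (1.1) is solvable, a scaled smoothing LM method produces bounded iterates whose accumulation points are solutions. No Lipschitz condition, strict feasibility or bounded solution set is needed (Theorem 4.3).
3. For solvable affine problems and a suitable starting point, the number of iterations is polynomial in $\kappa$, $r$ and $\log(1/\delta)$. If $\kappa=\infty$, the method has no linear rate that is uniform in the constant term (Theorems 4.4 and 4.5).
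4. For affine problems of finite handicap, the local error bound holds at every strictly complementary solution. If such a solution exists, the ordinary LM iteration converges quadratically from all late iterates (Section 5).

The class contains the Cartesian $P_*(\kappa)$ maps and all linear maps with a single-valued Lipschitz solution map. For $X\mapsto CXC^\top$ with $C+C^\top$ positive definite, we compute the handicap in closed form. We know of no earlier polynomial iteration bound for such nonmonotone problems on one semidefinite block. Our contribution is the class and its characterization, and we claim no improved bound on the orthant.

Section 2 collects facts on Jordan algebras and on the merit function. Section 3 studies the handicap. Section 4 presents the algorithm with its global convergence and complexity, and Section 5 treats local convergence. Section 6 gives examples, including the counterexample to the analogue of Väliaho's theorem. Section 7 concludes.

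## 2. Preliminaries

The following facts can be found in [5]. We use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, so that the unit $e$ has norm $\sqrt r$. The cone $\mathcal K$ is self-dual. We write $x\ge y$ for $x-y\in\mathcal K$ and $x>0$ for $x\in\operatorname{int}\mathcal K$. The elements $|x|$, $x_+$ and the powers of $x$ are defined by the spectral decomposition.

Let $L(a)x=a\circ x$ and $P(a)=2L(a)^2-L(a^2)$. A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$. If $a=\sum a_ic_i$, then $L(a)$ and $P(a)$ act on $\mathcal V_{ij}$ as multiplication by $(a_i+a_j)/2$ and $a_ia_j$, respectively. The derivative of $a\mapsto a^{-1}$ is $-P(a)^{-1}$.

We call the elements of $\mathcal G=\{P(a):a>0\}$ *scalings*. A scaling $g$ is symmetric positive definite, maps $\mathcal K$ onto itself and satisfies

$$(ga)^{-1}=g^{-1}a^{-1},\qquad P(ga)=gP(a)g\qquad(a>0).\tag{2.1}$$

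**Theorem 2.1** ([14], [6]). *For $x,y>0$ there is a unique $w>0$ with $x=P(w)y$. It is given by $w=P(x^{1/2})(P(x^{1/2})y)^{-1/2}$, and so depends smoothly on $(x,y)$.*

We call $w$ the Nesterov-Todd (NT) point of $(x,y)$ and $G=P(w^{-1/2})$ its NT scaling. For $t>0$, put

$$s=Gx=G^{-1}y,\qquad h=s-te,\qquad\Psi_t(x,y)=\tfrac14\|\varphi(2t^2,Gx,G^{-1}y)\|^2=\|h\|^2.$$

Thus $\Psi_t$ is the CHKS merit function in scaled variables, with smoothing parameter $\varepsilon=2t^2$. Since $Ge=w^{-1}$ and $G^{-1}e=w$, we have

$$\Psi_t(x,y)=\langle x,y\rangle-t\big(\langle w^{-1},x\rangle+\langle w,y\rangle\big)+rt^2.\tag{2.2}$$

The gradient of the bracket with respect to $w$ is $y-P(w)^{-1}x=0$. Therefore

$$\Psi_t'(x,y)(u,v)=\langle h,\ Gu+G^{-1}v\rangle.\tag{2.3}$$

The next lemma will show that the LM model majorizes the merit function.

**Lemma 2.2.** *Let $g\in\mathcal G$, $\|gx-te\|\le t/2$ and $\|g^{-1}y-te\|\le t/2$. Then $x,y>0$ and*

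$$2\Psi_t(x,y)\le\|gx-te\|^2+\|g^{-1}y-te\|^2.$$

*Proof.* Put $X=gx$ and $Y=g^{-1}y$. Then $X,Y\ge te/2$, so $x,y>0$. Let $m=\langle w^{-1},x\rangle+\langle w,y\rangle$. By (2.2), the right side of the claim minus the left side equals

$$\|X-Y\|^2-2t(\operatorname{tr}X+\operatorname{tr}Y-m).\tag{2.4}$$

Let $b=gw$. The operator $L(b^{-1})-L(b)^{-1}$ is positive semidefinite, by the arithmetic-harmonic mean inequality on each Peirce space. Hence (2.1) gives

$$m=\langle b^{-1},X\rangle+\langle b,Y\rangle\ge\langle\sqrt X,L(b)^{-1}\sqrt X\rangle+\langle\sqrt Y,L(b)\sqrt Y\rangle\ge2\langle\sqrt X,\sqrt Y\rangle.$$

So $\operatorname{tr}X+\operatorname{tr}Y-m\le\|\sqrt X-\sqrt Y\|^2$.

On the other hand, $X-Y=L(\sqrt X+\sqrt Y)(\sqrt X-\sqrt Y)$ and $\sqrt X+\sqrt Y\ge\sqrt{2t}\,e$. Thus $\|X-Y\|^2\ge2t\|\sqrt X-\sqrt Y\|^2$, and (2.4) is nonnegative. □

## 3. The handicap

**Definition 3.1.** The *handicap* $\kappa(F)$ is the least $\kappa\ge0$ such that

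$$\langle u,v\rangle+4\kappa\,\gamma(u,v)\ge0\tag{3.1}$$

whenever $u=x-x'$ and $v=F(x)-F(x')$ with $x,x'\in\mathcal K$. If there is no such $\kappa$, then $\kappa(F)=\infty$.

If $F(x)=Mx+q$, these pairs are all the pairs $(u,Mu)$, and $\kappa(F)=\kappa(M)$. By (1.4), the inequality (3.1) says that

$$\langle x,y'\rangle+\langle x',y\rangle\le(1+4\kappa)\big(\langle x,y\rangle+\langle x',y'\rangle\big)\tag{3.2}$$

for all $x,x',y,y'\in\mathcal K$ with $x-x'=u$ and $y-y'=v$.

The definition involves only the cone. The following identity connects it with the scalings.

**Lemma 3.2.** *For all $u,v\in\mathcal V$,*

$$4\gamma(u,v)=\inf_{g\in\mathcal G}\|gu+g^{-1}v\|^2.$$

*Consequently, (3.1) is equivalent to*

$$\|gu-g^{-1}v\|^2\le(1+4\kappa)\|gu+g^{-1}v\|^2\quad\forall\,g\in\mathcal G.\tag{3.3}$$

*Proof.* In (1.4), put $a=x+x'$ and $b=y+y'$. The constraints become $a\pm u\ge0$ and $b\pm v\ge0$, and the objective becomes $(\langle a,b\rangle+\langle u,v\rangle)/2$. Since $\langle gu,g^{-1}v\rangle=\langle u,v\rangle$, we must show that

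$$\inf_{a\pm u\ge0,\ b\pm v\ge0}\langle a,b\rangle=\tfrac12\inf_{g\in\mathcal G}\big(\|gu\|^2+\|g^{-1}v\|^2\big).\tag{3.4}$$

Given $g$, the elements $a=g^{-1}|gu|$ and $b=g|g^{-1}v|$ are admissible, and $\langle a,b\rangle\le\|gu\|\,\|g^{-1}v\|$. This proves "$\le$" in (3.4).

For the converse, let $a,b$ be admissible. After adding an arbitrarily small multiple of $e$, we may assume that $a,b>0$. Let $g$ be their NT scaling and let $s=ga=g^{-1}b$. Then $s\pm gu\ge0$, so

$$0\le\langle s+gu,s-gu\rangle=\langle a,b\rangle-\|gu\|^2.$$

In the same way, $\|g^{-1}v\|^2\le\langle a,b\rangle$. This proves (3.4).

Finally, $\|gu-g^{-1}v\|^2=\|gu+g^{-1}v\|^2-4\langle u,v\rangle$, which gives the equivalence with (3.3). □

For a linear map $M$ and $g\in\mathcal G$, let $M_g=g^{-1}Mg^{-1}$. The norm of the gradient of $\Psi_t$ along the affine space $y-Mx=\text{const}$, in the NT metric, is

$$\sigma=\max\{\Psi_t'(x,y)(u,Mu):\ \|Gu\|^2+\|G^{-1}Mu\|^2\le1\}.$$

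By (2.3), with $A=M_G$,

$$\sigma^2=\big\langle h,\ (I+A)(I+A^\top A)^{-1}(I+A)^\top h\big\rangle.\tag{3.5}$$

**Theorem 3.3.** *For a linear map $M$ and $\kappa\in[0,\infty)$, the following statements are equivalent.*

(a) $\kappa(M)\le\kappa$.

(b) *For every $q$, the gap $f(x)=\langle x,Mx+q\rangle$ satisfies*
$$f\Big(\frac{x+x'}2\Big)\le(1+2\kappa)\,\frac{f(x)+f(x')}2$$
*on the feasible set $\{x\ge0:\ Mx+q\ge0\}$.*

(c) *For every $g\in\mathcal G$, the map $I+M_g$ is invertible and its Cayley transform satisfies the operator norm bound*
$$\|(I-M_g)(I+M_g)^{-1}\|^2\le1+4\kappa.$$

(d) $\Psi_t(x,y)\le(1+2\kappa)\sigma^2$ *for all $x,y>0$ and $t>0$.*

(e) $\kappa(M^\top)\le\kappa$.

*Proof.* Two pairs $(x,y),(x',y')\in\mathcal K\times\mathcal K$ are feasible for a common $q$ exactly when $y-y'=M(x-x')$. In that case,

$$4f\big((x+x')/2\big)=f(x)+f(x')+\langle x,y'\rangle+\langle x',y\rangle.$$

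So (b) is (3.2), and (a)⇔(b).

With $d=gu$ and $v=Mu$, the inequality (3.3) reads

$$\|(I-M_g)d\|^2\le(1+4\kappa)\|(I+M_g)d\|^2.$$

If this holds and $(I+M_g)d=0$, then also $(I-M_g)d=0$, so $d=0$. Thus (a)⇔(c). Replacing $M$ by $M^\top$ transposes the operator in (c), so (c)⇔(e).

It remains to compare (c) and (d). Take any $g\in\mathcal G$ and any $h$ with $\|h\|<t$. The pair $x=g^{-1}(te+h)$, $y=g(te+h)$ has NT scaling $g$, by the uniqueness in Theorem 2.1. Hence (d) says that for every $A=M_g$, all eigenvalues of the operator in (3.5) are at least $1/(1+2\kappa)$. This requires $I+A$ to be invertible. When it is, put $N=(I-A)(I+A)^{-1}$. The identity

$$(I+A)^\top(I+A)+(I-A)^\top(I-A)=2(I+A^\top A)\tag{3.6}$$

shows that the operator in (3.5) equals $2(I+N^\top N)^{-1}$. Its least eigenvalue is $2/(1+\|N\|^2)$. This proves (c)⇔(d). □

On the orthant, (a)⇒(c) is essentially the estimate on which [9] rests, and (a)⇔(e) is the result of [17].

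The handicap of a nonlinear map is controlled by its Jacobians with no loss in the constant.

**Theorem 3.4.** $\displaystyle\sup_{x>0}\kappa(F'(x))\le\kappa(F)\le\sup_{x\in\mathcal V}\kappa(F'(x)).$

*Proof.* The inequality (3.3) is homogeneous and passes to limits of difference quotients. This gives the first bound.

For the second, let $\kappa(F'(x))\le\kappa<\infty$ on $\mathcal V$, and put $\chi=\sqrt{1+4\kappa}$. Fix $g\in\mathcal G$ and define

$$S(x)=gx+g^{-1}F(x),\qquad D(x)=gx-g^{-1}F(x).$$

By (3.3), $\|D'(x)u\|\le\chi\|S'(x)u\|$, and hence $2\|gu\|\le(1+\chi)\|S'(x)u\|$. So $S'(x)^{-1}$ exists and is bounded uniformly in $x$. By Hadamard's theorem [15, 5.3.10], a $C^1$ self-map of $\mathcal V$ with this property is a diffeomorphism.

The derivative of $D\circ S^{-1}$ has norm at most $\chi$ on all of $\mathcal V$. Therefore $\|D(x)-D(x')\|\le\chi\|S(x)-S(x')\|$ for all $x,x'$, which is (3.3). □

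**Proposition 3.5.**

(i) *On the orthant, $\kappa(M)$ is the classical handicap. On any symmetric cone, $\kappa(F)=0$ if and only if $F$ is monotone on $\mathcal K$, and the Cartesian $P_*(\kappa)$-property implies $\kappa(F)\le\kappa$.*

(ii) *Suppose that (1.1) with $F(x)=Mx+q$ has a unique solution for every $q$, and that this solution is $\ell$-Lipschitz in $q$. Then $\kappa(M)\le\frac12(1+2\ell\|M\|)^2$.*

*Proof.* (i) The objective in (1.4) is nonnegative and equals $\langle u,v\rangle+\langle x,y'\rangle+\langle x',y\rangle$. So $\gamma(u,v)\ge\max\{0,\langle u,v\rangle\}$. For $\mathcal V=\mathbb R$, equality holds by Lemma 3.2. Moreover, $\gamma$ is additive over the blocks of a product cone. The assertions follow.

(ii) Both sides of the bound are unchanged when $M$ is multiplied by a positive number, so let $\|M\|=1$. Take $x,x',y,y'$ admissible in (1.4) for $(u,Mu)$, and put $q=y-Mx=y'-Mx'$.

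Let $a=(x-y)_+$, $b=(y-x)_+$ and $\rho=x-a=y-b$. Since $\langle a,b\rangle=0$,

$$\langle x,y\rangle=\|\rho\|^2+\langle a,y\rangle+\langle x,b\rangle\ge\|\rho\|^2.$$

The point $a$ solves the problem with constant term $q+(M-I)\rho$. Define $a'$ and $\rho'$ in the same way from $(x',y')$. Then

$$\|u\|\le\|a-a'\|+\|\rho-\rho'\|\le(1+2\ell)\|\rho-\rho'\|.$$

Hence $-\langle u,Mu\rangle\le\|u\|^2\le2(1+2\ell)^2(\langle x,y\rangle+\langle x',y'\rangle)$. Taking the infimum completes the proof. □

## 4. The LM algorithm and its global convergence

The iterates will satisfy

$$x>0,\qquad y=F(x)+t^2p>0,\qquad\Psi_t(x,y)\le t^2/16,\tag{4.1}$$

where $p$ is fixed and either $p>0$ or $p=0$.

**Algorithm 1** (A scaled smoothing LM method).

*Initial step.* Choose a tolerance $\delta\ge0$, and $p$, $x^0$, $t_0>0$ satisfying (4.1). Set $k=0$.

*Step 1.* If $t_k^2\le\delta$, stop. Otherwise write $x=x^k$, $t=t_k$ and $y=y^k=F(x)+t^2p$, and compute $G$ and $h$. Go to Step 2 if $\|h\|\le t/8$, and to Step 3 otherwise.

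*Step 2 (reduction).* Find the largest $\theta\in\{\frac12,\frac14,\dots\}$ for which $x$ and $(1-\theta)t$ satisfy (4.1). Set $x^{k+1}=x$ and $t_{k+1}=(1-\theta)t$, and go to Step 4.

*Step 3 (LM step).* With $A=G^{-1}F'(x)G^{-1}$, solve

$$(I+A^\top A)d=-(I+A)^\top h,\tag{4.2}$$

and put $\sigma^2=\|d\|^2+\|Ad\|^2$. Find the largest $\alpha\in\{1,\frac12,\dots\}$ such that $x^+=x+\alpha G^{-1}d>0$, $y^+=F(x^+)+t^2p>0$ and

$$\Psi_t(x^+,y^+)\le\Psi_t(x,y)-\tfrac12\alpha\sigma^2.\tag{4.3}$$

Set $x^{k+1}=x^+$ and $t_{k+1}=t$.

*Step 4.* Increase $k$ by one and return to Step 1.

**Remark.**

(1) A start is always available. Take $\zeta>0$ and $\eta>2\|F(\zeta e)\|$, and put
$$x^0=\zeta e,\qquad t_0^2=\zeta\eta,\qquad p=(\eta e-F(x^0))/t_0^2.\tag{4.4}$$
Then $y^0=\eta e$, $\Psi_{t_0}(x^0,y^0)=0$ and $0<p\le\frac3{2\zeta}e$. The choice $p=0$ corresponds to a centered feasible start.

(2) At $d=0$, the map $d\mapsto\varphi(2t^2,s+d,s+Ad)$ has value $2h$ and Jacobian $I+A$. By (3.6), the solution of (4.2) minimizes
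$$\|2h+(I+A)d\|^2+\|(I-A)d\|^2=2\big(\|h+d\|^2+\|h+Ad\|^2\big).\tag{4.5}$$
So it is an LM step in which the damping acts on $x-y$, the argument in which $\varphi$ is nonlinear.

(3) The iterates stay in the interior of the cone, as in the rescaled CHKS method of Xu and Burke [19]. Without damping, the direction and the proximity measure $\|h\|/t$ are those introduced by Darvay [4] for linear programming.

(4) By (4.1), we have $s\ge\frac34te$ and $\|s\|\le(\sqrt r+\frac14)t$. Since $x=G^{-1}s$ and $y=Gs$, it follows from (2.1) that
$$\langle x,y\rangle\le2rt^2,\qquad2y\ge t^2x^{-1},\qquad2x\ge t^2y^{-1}.\tag{4.6}$$
In particular, at termination $\langle x,y\rangle\le2r\delta$ and $\|y-F(x)\|\le\delta\|p\|$.

**Theorem 4.1.** *Algorithm 1 is well-defined for every continuously differentiable $F$, and it maintains (4.1). In Step 2,*

$$\theta\ge\frac1{20(\sqrt r+3\langle x,p\rangle)}.\tag{4.7}$$

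*In Step 3, $\sigma$ is the quantity (3.5) for $M=F'(x)$. If $F$ is affine, then $\alpha=1$.*

*Proof.* Consider Step 2. Here $s\ge\frac78te$ and $G^{-1}p\ge0$, so

$$\|G^{-1}p\|\le\operatorname{tr}(G^{-1}p)\le\frac8{7t}\langle s,G^{-1}p\rangle=\frac8{7t}\langle x,p\rangle.$$

Let $0<\theta\le1/(10(\sqrt r+3\langle x,p\rangle))$, $t'=(1-\theta)t$ and $y'=y-(t^2-t'^2)p$. Since $t^2-t'^2\le2\theta t^2$, both $\|Gx-t'e\|$ and $\|G^{-1}y'-t'e\|$ are at most

$$\frac t8+\theta t\big(\sqrt r+3\langle x,p\rangle\big)\le\frac{9t}{40}\le\frac{t'}4.$$

By Lemma 2.2, $x$ and $t'$ satisfy (4.1). This proves (4.7).

Consider Step 3. By (4.2), $\sigma^2=-\langle h,(I+A)d\rangle$, and this equals (3.5). By (2.3), the derivative of $\Psi_t(x^+,y^+)$ at $\alpha=0$ is $-\sigma^2$. So the line search ends if $\sigma>0$. If $\sigma=0$, then $d=0$ and $\alpha=1$ is accepted. In either case, (4.3) preserves (4.1).

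If $F$ is affine and $\alpha=1$, then $Gx^+-te=h+d$ and $G^{-1}y^+-te=h+Ad$. Moreover,

$$\|h+d\|^2+\|h+Ad\|^2=2\|h\|^2-\sigma^2\le t^2/8.$$

Lemma 2.2 now gives $x^+,y^+>0$ and (4.3). □

For global convergence we need the following assumption.

**Assumption 4.2.** The handicap $\kappa=\kappa(F)$ is finite. If $p>0$, then (1.1) has a solution.

Let $x^*$ be any solution and let $y^*=F(x^*)$. The pairs $(x^k,y^k)$ and $(x^*,y^*+t_k^2p)$ differ by $(x^k-x^*,F(x^k)-F(x^*))$. So (3.2) and (4.6) give

$$\langle x^k,y^*\rangle+\langle x^*,y^k\rangle+t_k^2\langle x^k,p\rangle\le Bt_k^2,\qquad B=(1+4\kappa)\big(2r+\langle x^*,p\rangle\big).\tag{4.8}$$

All three terms on the left are nonnegative.

**Theorem 4.3.** *Suppose that Assumption 4.2 holds and $\delta=0$. Then $\{x^k\}$ is bounded, $t_k\to0$, and every accumulation point $\bar x$ solves (1.1). Moreover, for every solution $x^*$, with $B$ as in (4.8),*

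$$2B\bar x\ge x^*,\qquad2BF(\bar x)\ge F(x^*).\tag{4.9}$$

*Proof.* If $p>0$, then (4.8) gives $\langle x^k,p\rangle\le B$. If $p=0$, then (3.2) for $(x^k,y^k)$ and $(x^0,y^0)$ gives $\langle x^k,y^0\rangle\le4(1+4\kappa)rt_0^2$. In both cases $\{x^k\}$ is bounded, and hence so is $\{y^k\}$.

Suppose that from some iteration on only Step 3 is used, with $t_k=t$. By (4.6), the inverses of $x^k$ and $y^k$ are then bounded. So the iterates lie in a compact subset of the open set $\{x>0:\ F(x)+t^2p>0\}$, on which $\psi(x)=\Psi_t(x,F(x)+t^2p)$ is continuously differentiable. The directions $G^{-1}d$ are bounded. By Theorems 3.3 and 3.4,

$$\sigma^2\ge\frac{\psi(x^k)}{1+2\kappa}>\frac{t^2}{64(1+2\kappa)}.$$

Since $\psi'$ is uniformly continuous near that compact set, the accepted step sizes are bounded away from zero. Then (4.3) gives $\psi(x^k)\to-\infty$, which is impossible.

Hence Step 2 is used infinitely often. By (4.7), $\theta$ is bounded away from zero, so $t_k\to0$. By (4.1) and (4.6), every accumulation point solves (1.1).

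Finally, (4.6) and (4.8) give $\langle x^*,(x^k)^{-1}\rangle\le2B$. This number is the trace of $P((x^k)^{-1/2})x^*\in\mathcal K$. That element is therefore at most $2Be$, which means that $x^*\le2Bx^k$. In the same way, $y^*\le2By^k$. Passing to the limit proves (4.9). □

**Theorem 4.4.** *Suppose that Assumption 4.2 holds, $F$ is affine and $0<\delta<t_0^2$. Put $\beta=0$ if $p=0$, and $\beta=B$ for an arbitrary solution $x^*$ if $p>0$. Then Algorithm 1 stops after at most*

$$(5+6\kappa)\Big\lceil10(\sqrt r+3\beta)\ln\frac{t_0^2}\delta\Big\rceil$$

*iterations. For $\delta\le t_0^2/2$, this is*

- $O((1+\kappa)\sqrt r\ln(t_0^2/\delta))$ *if $p=0$;*
- $O((1+\kappa)^2r\ln(t_0^2/\delta))$ *for the start (4.4) with $\zeta\ge\operatorname{tr}(x^*)/r$.*

*Proof.* By Theorems 4.1 and 3.3(d), each LM step multiplies $\Psi_t$ by at most $1-1/(2+4\kappa)$. To bring $\Psi_t$ from $t^2/16$ down to $t^2/64$ therefore takes at most $\lceil(2+4\kappa)\ln4\rceil\le4+6\kappa$ LM steps.

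Since $\langle x^k,p\rangle\le\beta$, the bound (4.7) shows that each reduction multiplies $t^2$ by at most $\exp(-1/(10(\sqrt r+3\beta)))$. This gives the iteration count. For the start (4.4) with $\zeta\ge\operatorname{tr}(x^*)/r$, we have $\langle x^*,p\rangle\le3r/2$, so $\beta\le\frac72(1+4\kappa)r$. □

For $p=0$, the rate in Theorem 4.4 does not depend on $q$. We now show that such uniformity holds only when the handicap is finite.

**Theorem 4.5.** *Let $M$ be linear with $\kappa(M)=\infty$, and let $\delta<1$. For every integer $m\ge1$, there are $q$ and a start with $p=0$ and $t_0=1$ such that Algorithm 1, applied to $F(x)=Mx+q$, makes no reduction in its first $m$ iterations.*

*Proof.* Statement (d) of Theorem 3.3 fails for every $\kappa$. So there are $g_j\in\mathcal G$ and $h_j$ with $\|h_j\|=1/5$ such that (3.5), with $A=M_{g_j}$ and $h=h_j$, tends to zero. Start at

$$x^0=g_j^{-1}(e+h_j),\qquad y^0=g_j(e+h_j),\qquad q=y^0-Mx^0.$$

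Then $\Psi_1(x^0,y^0)=1/25$, so (4.1) holds.

By (4.5) and Theorem 4.1, an LM step with $t=1$ sends $(x,y)$ to the minimizer of

$$\langle x^+-w,P(w)^{-1}(x^+-w)\rangle+\langle y^+-w^{-1},P(w)(y^+-w^{-1})\rangle$$

over $(x^+,y^+)\in(x,y)+W$. Here $w$ is the NT point of $(x,y)$ and $W$ is the graph of $M$. Denote this minimizer by $T_W(x,y)$. It is defined for every subspace $W\subset\mathcal V\times\mathcal V$ of dimension $\dim\mathcal V$. It is jointly continuous in $x,y>0$ and $W$.

By (2.1), the NT point of $(gx,g^{-1}y)$ is $gw$. Hence the change of variables $(x,y)\mapsto(g_jx,g_j^{-1}y)$ preserves $\Psi_1$ and turns the LM step into $T_{W_j}$, where $W_j$ is the graph of $M_{g_j}$. The starting point becomes $(e+h_j,e+h_j)$, and the length $\sigma$ of the first step tends to zero.

Pass to a subsequence with $h_j\to\bar h$ and $W_j\to\overline W$ in the Grassmannian. Then $(e+\bar h,e+\bar h)$ is a fixed point of $T_{\overline W}$. By continuity, each of the first $m$ iterates of $T_{W_j}$ tends to this point, where $\Psi_1=1/25>1/64$. So for large $j$, Step 2 is not reached in the first $m$ iterations. □

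## 5. Local convergence

In this section $F(x)=Mx+q$, and $\Omega$ is the zero set of the map $H$ in (1.2). A solution $x^*$ is *strictly complementary* if $x^*+y^*>0$, where $y^*=F(x^*)$. In that case $(x^*-y^*)^2>0$. So $H$ is analytic on a full neighborhood of $z^*=(0,x^*,y^*)$, including small negative values of $\varepsilon$.

**Lemma 5.1.** *Suppose that $\kappa(M)<\infty$ and that $x^*$ is a strictly complementary solution. Then there is $c>0$ such that $\operatorname{dist}(z,\Omega)\le c\|H(z)\|$ for all $z$ near $z^*$.*

*Proof.* The elements $x^*$ and $y^*$ are the positive and negative parts of $x^*-y^*$. So there are a Jordan frame and a partition $\mathcal I\cup\mathcal J$ of $\{1,\dots,r\}$ with

$$x^*=\sum_{i\in\mathcal I}\xi_ic_i,\qquad y^*=\sum_{j\in\mathcal J}\eta_jc_j,\qquad\xi_i,\eta_j>0.$$

Let $(\Delta\varepsilon,u,v)\in\ker H'(z^*)$. Then $\Delta\varepsilon=0$, $v=Mu$ and

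$$u+v=L(x^*+y^*)^{-1}L(x^*-y^*)(u-v).$$

The last equation says that $y^*\circ u+x^*\circ v=0$. In Peirce components, it reads

$$v_{ij}=0\ \ (i,j\in\mathcal I),\qquad u_{ij}=0\ \ (i,j\in\mathcal J),\qquad\eta_ju_{ij}+\xi_iv_{ij}=0\ \ (i\in\mathcal I,\ j\in\mathcal J).$$

For $\tau>0$, let

$$g_\tau=P\Big(\sum_{i\in\mathcal I}\sqrt{\tau/\xi_i}\,c_i+\sum_{j\in\mathcal J}\sqrt{\eta_j/\tau}\,c_j\Big).$$

The mixed components of $g_\tau u+g_\tau^{-1}v$ vanish, and the others are $O(\tau)$. By Lemma 3.2, $\gamma(u,v)=0$. Then (3.1) gives

$$0\le\langle u,v\rangle=-\sum_{i\in\mathcal I,\,j\in\mathcal J}\frac{\eta_j}{\xi_i}\|u_{ij}\|^2,$$

so the mixed components of $u$ and $v$ are zero.

Thus $u$ lies in the subalgebra $\bigoplus_{i,j\in\mathcal I}\mathcal V_{ij}$, and $x^*$ is interior to the cone of this subalgebra. The same holds for $v$ and $y^*$ in the orthogonal subalgebra indexed by $\mathcal J$. Hence $z^*+a\in\Omega$ for all small $a\in\ker H'(z^*)$.

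Now write $z=z^*+a+b$, with $a$ in this kernel and $b$ orthogonal to it. As $z\to z^*$,

$$H(z)=H(z)-H(z^*+a)=H'(z^*)b+o(\|b\|).$$

Since $H'(z^*)$ is injective on the orthogonal complement of its kernel, we obtain $\operatorname{dist}(z,\Omega)\le\|b\|\le c\|H(z)\|$. □

**Theorem 5.2.** *Suppose that $F(x)=Mx+q$ with $\kappa(M)<\infty$, and that (1.1) has a strictly complementary solution. Run Algorithm 1 with $\delta=0$. For all sufficiently large $k$, the LM iteration*

$$z^+=z-\big[H'(z)^\top H'(z)+\|H(z)\|^2I\big]^{-1}H'(z)^\top H(z),$$

*started at $(2t_k^2,x^k,y^k)$, reaches or converges to a point of $\Omega$, and its distance to $\Omega$ decreases quadratically.*

*Proof.* We use the following theorem of [20]. If $H'$ is Lipschitz continuous near a zero of $H$ and the error bound holds there, then the stated conclusion holds for all starting points in a neighborhood of that zero.

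By Theorem 4.3, the sequence $(2t_k^2,x^k,y^k)$ is bounded and its accumulation points lie in $\Omega$. By (4.9), all of them are strictly complementary. By Lemma 5.1, each has such a neighborhood. The sequence eventually lies in the union of these neighborhoods. □

No uniqueness or nonsingularity is assumed in Theorem 5.2.

## 6. Examples

We first compute $\gamma$ on the space $\mathbb S^n$ of real symmetric matrices. The proof uses the minimal vector idea of Kempf and Ness [8].

**Lemma 6.1.** *Let $U,V\in\mathbb S^n$, and let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $UV$. Then*

$$\gamma(U,V)=\tfrac12\sum_i\big(|\lambda_i|+\operatorname{Re}\lambda_i\big).$$

*Proof.* Let $(U_0,V_0)$ have least norm in the closure of the set

$$\{(QUQ^\top,Q^{-\top}VQ^{-1}):\ Q\text{ invertible}\}.$$

The scalings of $\mathbb S^n$ are the congruences by positive definite matrices. By the polar decomposition of $Q$, the right side of (3.4) therefore equals $\frac12(\|U_0\|^2+\|V_0\|^2)$.

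The closure is invariant under the same action. Differentiating the squared norm along $Q=\exp(\tau S)$, for all $S\in\mathbb S^n$, gives $U_0^2=V_0^2$. Hence $U_0V_0$ is normal, and its singular values are the eigenvalues of $U_0^2$. By similarity and continuity, its eigenvalues are the $\lambda_i$.

So (3.4) equals $\sum|\lambda_i|$. Since $\langle U,V\rangle=\sum\operatorname{Re}\lambda_i$, the formula follows. □

**Example 6.2.** Let $n\ge2$ and $M_C(X)=CXC^\top$ on $\mathbb S^n$. Write $C=C_s+C_a$ with $C_s$ symmetric positive definite and $C_a$ skew-symmetric. The corresponding problems are known to be uniquely solvable, see [7]. Define $\vartheta\in[0,\pi/2)$ by $\tan\vartheta=\|C_s^{-1/2}C_aC_s^{-1/2}\|_2$. Then $|\arg z^*Cz|\le\vartheta$ for all nonzero $z\in\mathbb C^n$. We claim that

$$\kappa(M_C)=\tfrac14\max\{0,\ \tan^2\vartheta-1\}.\tag{6.1}$$

Let $XCXC^\top z=\lambda z$ with $\lambda\ne0$ and $z\ne0$, and put $\omega=XC^\top z\ne0$. Then

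$$\omega^*C\omega=z^*CXC\omega=\lambda\,z^*Cz.$$

So $|\arg\lambda|\le2\vartheta$, which means that $|\lambda|-\operatorname{Re}\lambda\le\tan^2\vartheta\,(|\lambda|+\operatorname{Re}\lambda)$. Summing over the eigenvalues and using Lemma 6.1 gives "$\le$" in (6.1).

For the converse, the normal form of $C_s^{-1/2}C_aC_s^{-1/2}$ provides an $n\times2$ matrix $Q$ such that $Q^\top CQ$ is the rotation by $\vartheta$. For $X=Q\operatorname{diag}(1,-1)Q^\top$, the nonzero eigenvalues of $XM_C(X)$ are $\exp(\pm2\mathrm i\vartheta)$. This gives equality.

Thus Theorem 4.4 applies with a handicap that depends only on the angle $\vartheta$. For $\vartheta>\pi/4$ the map is not monotone, so it has neither the Cartesian $P_0$-property nor any Cartesian $P_*(\kappa)$-property.

The same is true of all nearby linear maps, and they too have finite handicap. Indeed, for $X\ne0$, the compression of $C$ to the range of $X$ is invertible, so $XM_C(X)$ has a nonzero eigenvalue. Hence $\gamma(X,M_C(X))>0$ on the unit sphere, and $\gamma$ is continuous by Lemma 6.1.

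Uniform nonsingularity [1] can fail as well. It requires $M_C+D$ to be invertible whenever $D$ multiplies the Peirce components by positive numbers. Let $n=2$ and let $C$ be the rotation by $\vartheta\in(\pi/4,\pi/2)$. Let $D$ multiply the diagonal entries by $a$ and the off-diagonal entries by $b$. On the traceless matrices, $M_C+D$ has determinant $1+(a+b)\cos2\vartheta+ab$. This vanishes for suitable $a,b>0$.

**Example 6.3.** On the orthant, $M$ is sufficient if and only if all complementarity problems with the matrices $M$ and $M^\top$ have convex solution sets [2]. By Väliaho's theorem [16], the handicap is then finite. Over $\mathbb S^2_+\times\mathbb R_+$, even unique solvability of all these problems is not enough.

Let

$$S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad M_0(X)=SX-XS+\begin{pmatrix}0&0\\0&X_{22}\end{pmatrix},\qquad M(X,\xi)=\big(M_0(X),\ \xi+2X_{12}\big).$$

Suppose that $(X,Y)$ and $(X',Y')$ solve the same problem with the map $M_0$. Put $U=X-X'$ and $V=Y-Y'$. Then

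$$U_{22}^2=\langle U,V\rangle=-\langle X,Y'\rangle-\langle X',Y\rangle\le0.$$

So $U_{22}=0$ and $XY'=X'Y=0$, and hence $UV=0$. But now $\det V=-U_{11}^2-4U_{12}^2$, so $V$ is invertible unless $U=0$. Therefore $U=0$.

It follows that the continuous, positively homogeneous map $Z\mapsto M_0(Z_+)-(-Z)_+$ is injective. By invariance of domain, its image is an open cone containing $0$, so the map is onto. Thus every problem with the map $M_0$ has exactly one solution. The same holds for $M_0^\top$, which is obtained by changing the sign of $S$.

The maps $M$ and $M^\top$ are block triangular, with diagonal blocks $M_0$ (or $M_0^\top$) and $1$. So all their problems have exactly one solution as well.

Now take $u=(X,\xi)$ with

$$X=\begin{pmatrix}1&\tau\\\tau&\tau^2\end{pmatrix},\qquad\xi=-\tau.$$

Since $X$ has rank one, $XM_0(X)$ has the eigenvalues $\tau^4$ and $0$. The product in the scalar block is $-\tau^2$. Hence

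$$\langle u,Mu\rangle=\tau^4-\tau^2,\qquad\gamma(u,Mu)=\tau^4.$$

Letting $\tau\to0$ shows that $\kappa(M)=\infty$.

## 7. Conclusions

We have extended the handicap from the orthant to all symmetric cones in a way that does not reduce to monotonicity on irreducible cones. For a linear map, it is finite exactly when the scaled CHKS merit function is uniformly gradient dominated, and exactly when Algorithm 1, from centered feasible starts, has a linear rate that is uniform in $q$. Finite handicap gives global convergence for solvable nonlinear problems. For affine problems it also gives polynomial iteration bounds and, under strict complementarity, a quadratic local rate.

The bounds count linear systems in exact arithmetic, and they are polynomial in $\kappa$, not in $\log\kappa$. By Example 6.3, convexity of the solution sets cannot replace the uniform convexity estimate of Theorem 3.3(b) on a general symmetric cone.
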